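# PRESCRIBED ITERATION COUNTS FOR NEWTON'S METHOD WITH RELAXING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hendrata and Subramanian [Int. J. Pure Appl. Math., Vol. 83, No. 2] proposed nonmonotone Newton methods based on means and order statistics of past function values. They surmised that the best window and the best rank depend on the problem. We study these methods on strongly convex functions of condition number $\kappa$, with no bound on third derivatives, using stepsize halving and an Armijo constant $\delta\le 1/3$. Each order statistic, and each mean with constant weight, has a *delay* $d$. It reduces the error by a factor $\varepsilon\le1/2$ within about $d\kappa^2\ln(1/\varepsilon)/(16\delta(1-\delta))$ iterations. We show that these bounds are nearly attained and are essentially the only constraints. Given finitely many rules and a sufficiently large $\kappa$, one may prescribe for each rule any iteration count between a constant depending on the family and $d\kappa^2\ln(1/\varepsilon)/(20\delta)$. A single smooth function of two variables produces all these counts. We also prove the surmise, and show that no relaxing function improves the worst case order $\kappa^2\ln(1/\varepsilon)$.

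**AMS Subject Classification:** 90C25, 90C60, 65K05

**Key Words:** Newton's method, nonmonotone line search, relaxing function, order statistic, lower bound

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is twice continuously differentiable and, for some $\mu>0$,

$$\mu I\preceq\nabla^2f(x)\preceq\kappa\mu I\quad\text{for all }x. \tag{1.1}$$

We denote this class of functions by $\mathcal S_\kappa$ and the minimum value by $f_*$. The damped Newton method is

$$x_{k+1}=x_k+\lambda_kp_k,\qquad p_k=-\{\nabla^2f(x_k)\}^{-1}\nabla f(x_k). \tag{1.2}$$

Here $\lambda_k$ is the first of $1,\frac12,\frac14,\dots$ for which

$$f(x_k+\lambda_kp_k)<R_k+\delta\lambda_k\nabla f(x_k)^Tp_k. \tag{1.3}$$

Armijo's rule [2] takes $R_k=f_k$, where $f_k=f(x_k)$. Grippo, Lampariello and Lucidi [3] take the largest of several recent values, and Zhang and Hager [4] take a weighted average.

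Hendrata and Subramanian [1] call $R_k$ a *relaxing function* and single out the property

$$f_{k+1}<R_k\ \Longrightarrow\ f_{k+1}\le R_{k+1}\le R_k. \tag{1.4}$$

They add the geometric mean and the median to the list, and observe that any fixed rank among the last $M$ values may be used. Their table of iteration counts has no uniform winner. They surmise that both the best $M$ and the best rank are problem dependent.

The earlier theory of nonmonotone rules known to us provides upper bounds. Linear convergence on strongly convex functions is proved in [4, 5], and complexity estimates for nonconvex functions in [6, 7]. These results do not say whether the loss caused by memory is real, or whether the performance of one rule limits that of another. Oracle lower bounds for second order methods [8] apply to accelerated methods too, so on $\mathcal S_\kappa$ they cannot exceed the order $\sqrt\kappa\ln(1/\varepsilon)$.

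Our aim is to determine which tables of iteration counts can occur. In Section 2 we show that the order statistics are the only continuous, symmetric window rules that commute with adding constants, reproduce constants and satisfy (1.4). We then prove an upper bound for each order statistic and each mean with constant weight. In Section 3 we prove the following, for sufficiently large $\kappa$ and already for $n=2$.

1. There is a problem on which every choice of $R_k$ with $R_0=f_0$ and (1.4) needs more than $\frac15\kappa^2\ln(1/\varepsilon)$ iterations (Theorem 3.1).
2. The counts of finitely many rules can be prescribed independently. Each may range from a constant depending on the family up to about $\frac45(1-\delta)$ times its upper bound (Theorem 3.2, the main result).
3. With the starting procedure of [1], every order statistic above the minimum has problems on which it beats all the other order statistics by an arbitrarily large factor (Theorem 3.3). This proves the surmise.

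Section 4 discusses the scope of the examples.

Several ideas come from earlier work. Choosing the iterates first and fitting a function afterwards is the method of Mascarenhas [9] and of Cartis, Gould and Toint [10]. Our slow runs are related to the planar zigzag that de Klerk, Glineur and Taylor [11] use for inexact gradient directions with exact line search. The form of Theorem 3.2 was suggested by the theorem of Greenbaum, Pták and Strakoš [12] on prescribed GMRES residuals. What is needed here in addition is to control the backtracking of many rules on one function.

Throughout, $0<\delta\le\frac13$ and $0<\varepsilon\le\frac12$, and norms are Euclidean. We write $g_k=\nabla f(x_k)$ and $\Delta_k=f_k-f_*$. When the geometric mean is used we assume $f_*\ge0$. Proofs end with □.

## 2. Relaxing Functions and Upper Bounds

We consider three kinds of rules, each with a *delay* $d$.

1. The arithmetic mean $C(\alpha)$, where $\alpha>0$ and $d=1+\alpha$:
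$$R_0=f_0,\qquad R_{k+1}=(\alpha R_k+f_{k+1})/(1+\alpha). \tag{2.1}$$
2. The geometric mean $G(\alpha)$, where $\alpha>0$ and $d=1+\alpha$:
$$R_0=f_0,\qquad R_{k+1}=(R_k^{\alpha}f_{k+1})^{1/(1+\alpha)}. \tag{2.2}$$
3. The order statistic $O(M,r)$, with window $M$, rank $r$ and $d=r$:
$$R_k=\begin{cases}f_k,&k<M-1,\\ \text{the $r$-th smallest of }f_{k-M+1},\dots,f_k,&k\ge M-1.\end{cases} \tag{2.3}$$

### 2.1. Remarks

1. Every $O(M,1)$ is Armijo's rule, which we list only once, as $O(1,1)$. The other order statistics have $2\le r\le M$. The median is $O(2r-1,r)$ and the maximum is $O(M,M)$.

2. The means satisfy (1.4) for all $k$. By Theorem 2.1 below, $O(M,r)$ satisfies it for $k\ge M-1$. Since the first $M-1$ steps of (2.3) are monotone, all the rules satisfy
$$f_k\le R_k\le f_0\quad\text{for all }k. \tag{2.4}$$

3. The monotone start in (2.3) is that of [1]. One may instead fill the first window with copies of $f_0$, which for $r=M$ gives the rule of [3]. Theorems 2.2 and 3.2 hold for this start as well, with the same proofs.

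The first theorem shows that the list of symmetric window rules in [1] is complete. It resembles Moulin's characterization of generalized medians in voting theory [13].

**Theorem 2.1.** *Let $\Phi:\mathbb R^M\to\mathbb R$ be continuous and symmetric, with $\Phi(0)=0$ and $\Phi(a_1+c,\dots,a_M+c)=\Phi(a)+c$ for all $a,c$. The implication*

$$y<\Phi(a)\ \Longrightarrow\ y\le\Phi(a_2,\dots,a_M,y)\le\Phi(a) \tag{2.5}$$

*holds for all $a$ and $y$ if and only if, for some fixed $r$, $\Phi(a)$ is the $r$-th smallest coordinate of $a$.*

*Proof.* Let $c$ be the $r$-th smallest coordinate of $a$, and replace one coordinate by $y<c$. At least $r$ of the new coordinates are $\le c$, and at least $M-r+1$ are $\ge y$. This gives (2.5).

Conversely, assume (2.5) and let $c=\Phi(a)$. We use two facts.

(i) Replacing any coordinate by $y\le c$ gives a value in $[y,c]$. This follows from symmetry and continuity.

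(ii) Replacing a coordinate $a_i<c$ by any $y\le c$ leaves the value equal to $c$. To see this, let $h(y)\le c$ be the new value. The set $\{y<c:h(y)=c\}$ contains $a_i$ and is closed in $(-\infty,c)$. If $y_0$ belongs to it and $y$ is near $y_0$, then $h(y)>y_0$, so (i) gives $c=h(y_0)\le h(y)$. The set is therefore also open, and $h=c$ on $(-\infty,c]$.

Let $J$ be the set of $j$ for which $\Phi$ vanishes at the vector with $j$ coordinates $-1$ and the others $0$. Then $0\in J$ and $M\notin J$. Put $r=1+\max J$.

Suppose $a_1\le\dots\le a_M$ and exactly $j$ coordinates are below $c=\Phi(a)$. By (i) we may change the other coordinates to $c$, and by (ii) we may change these $j$ to $c-1$, without changing the value. Hence $j\in J$. Thus $j\le r-1$, and $\Phi(a)\le a_r$.

Since $r-1\in J$, translation and (ii) give $\Phi(a_1,\dots,a_{r-1},a_M,\dots,a_M)=a_M$. Replace $M-r$ of the copies of $a_M$ by $a_{M-1},\dots,a_r$, in this order. By (i), the value after each replacement is at least the number just inserted. Hence $\Phi(a)\ge a_r$. □

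**Algorithm 2.1.** (Generalized Armijo–Newton Algorithm) Let $f\in\mathcal S_\kappa$, and let $x_0$ be different from its minimizer. For $k\ge0$, stop if $g_k=0$. Otherwise compute $x_{k+1}$ from (1.2)–(1.3). The *iteration count* is

$$N=\min\{k:\Delta_k\le\varepsilon\Delta_0\}.$$

We write $N(A)$ when $R_k$ is given by the rule $A$.

This is the algorithm tested in [1, Section 3], since the Hessian modification used there vanishes on $\mathcal S_\kappa$. The conditions on $p_k$ in [1, Algorithm 2.1] hold with $c_1=1/(\kappa\mu)$ and $c_2=1/\mu$.

The order $\kappa^2\ln(1/\varepsilon)$ in the next theorem is standard for the monotone rule. We need the constant and the dependence on $d$.

**Theorem 2.2.** *For each rule $A$ in* (2.1)–(2.3)*, with delay $d$, and each $f\in\mathcal S_\kappa$,*

$$N(A)\le\left\lceil\frac{d\,(\kappa+5)^2}{16\,\delta(1-\delta)}\ln\frac1\varepsilon\right\rceil. \tag{2.6}$$

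*Proof.* Put $L=\kappa\mu$, $H=\nabla^2f(x_k)$, $a=-g_k^Tp_k=p_k^THp_k$ and $\lambda^\circ=a/(L\|p_k\|^2)\le1$. From $(H-\mu I)(LI-H)\succeq0$ we get

$$(\mu+L)a\ge\|g_k\|^2+\mu L\|p_k\|^2\ge2\sqrt{\mu L}\,\|g_k\|\|p_k\|.$$

Together with $\|g_k\|^2\ge2\mu\Delta_k$, this gives $\lambda^\circ a\ge8\Delta_k/(\kappa+1)^2$.

Taylor's theorem yields

$$f(x_k+\xi\lambda^\circ p_k)\le f_k-\lambda^\circ a\,(\xi-\xi^2/2).$$

Since $R_k\ge f_k$, the stepsize $\xi\lambda^\circ$ is acceptable whenever $0<\xi<2(1-\delta)$. Therefore $\xi=\lambda_k/\lambda^\circ\ge1-\delta$, whether or not any halving occurs. By (1.3) and the last display, $D=R_k-f_{k+1}$ satisfies

$$D\ge\lambda^\circ a\max\{\delta\xi,\ \xi-\xi^2/2\}\ge2\delta(1-\delta)\lambda^\circ a\ge\frac{16\delta(1-\delta)}{(\kappa+1)^2}\Delta_k .$$

In the middle inequality we use the first term when $\xi\ge2(1-\delta)$. For smaller $\xi$ we use the concavity of the second term and $\delta\le\frac13$.

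We also have $D\ge\delta\lambda_ka\ge\delta\mu\lambda_k^2\|p_k\|^2$. Hence

$$\Delta_{k+1}\le\Delta_k+\tfrac12L\lambda_k^2\|p_k\|^2\le\Delta_k+\frac{\kappa D}{2\delta}.$$

With $\theta=16\delta(1-\delta)/(\kappa+5)^2$, it follows that

$$R_k-f_*=D+\Delta_{k+1}\le\Big(1+\frac\kappa{2\delta}+\frac{(\kappa+1)^2}{16\delta(1-\delta)}\Big)D\le\frac D\theta .$$

Thus $\Delta_{k+1}\le(1-\theta)(R_k-f_*)$.

*Case 1. $A=C(\alpha)$ or $G(\alpha)$.* The geometric mean is at most the arithmetic mean, so $R_{k+1}-f_*\le(1-\theta/d)(R_k-f_*)$. Also $\Delta_k\le R_k-f_*$.

*Case 2. $A=O(M,r)$.* Put $f_j=f_0$ for $j<0$. Then $R_k\le\max\{f_{k-r+1},\dots,f_k\}$, and induction gives $\Delta_k\le(1-\theta)^{k/r}\Delta_0$.

In both cases $\Delta_k\le e^{-\theta k/d}\Delta_0$, which proves (2.6). □

## 3. Construction of Test Problems

Let $\kappa\ge4\cdot10^4$ and fix any $f_*\ge0$. A positive $f_*$ meets the requirement placed on the geometric mean in [1]. On $\mathbb R^2$ put

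$$K=\kappa-1,\qquad Q=\operatorname{diag}(1,K),\qquad q(x)=f_*+\tfrac12x^TQx,\qquad x_0=(1,0).$$

### 3.1. Plans and Moves

We first run the algorithm with the values and gradients of $q$, but with Hessians of our own choosing. Several runs, with different reference values $R_k$, are followed together.

Runs with the same iterates $x_0,\dots,x_k$ are at the same *node* of *depth* $k$. At a node we choose one symmetric matrix $H$ with $I\preceq H\preceq KI$, and all runs there use $p_k=-H^{-1}\nabla q(x_k)$. They may accept different stepsizes, so the nodes form a tree.

A *plan* is a finite tree of this kind in which different nodes are different points, except that several leaves may be the origin. No matrix is assigned to a leaf.

**Lemma 3.1.** *For every plan there is a $C^\infty$ function $f\in\mathcal S_\kappa$, with minimum $f(0)=f_*$, on which Algorithm 2.1 reproduces the planned runs.*

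*Proof.* Let $y_i$ be the nodes that carry matrices $H_i$. Let $Z$ be the finite set consisting of the origin, the nodes and all trial points examined. Choose $\rho>0$ so that the closed balls of radius $\rho$ about the $y_i$ are disjoint and meet $Z$ only at their centers.

Let $h:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\nu<1$ put $\chi(t)=h(\nu\ln(t/\rho))$, with $\chi(0)=1$, and

$$f(x)=q(x)+\tfrac12\sum_i\chi(\|x-y_i\|)\,(x-y_i)^T(H_i-Q)(x-y_i).$$

Then $f$ is smooth, $f=q$ and $\nabla f=\nabla q$ on $Z$, and $\nabla^2f(y_i)=H_i$.

Both $t\chi'(t)$ and $t^2\chi''(t)$ are $O(\nu)$, uniformly in $t$. In the $i$-th ball we therefore have

$$\nabla^2f=(1-\chi)Q+\chi H_i+O(\nu K).$$

The convex combination has its spectrum in $[1,K]$. As $K<\kappa$, (1.1) holds for small $\nu$. By induction on $k$, each run on $f$ has the planned direction and the planned trial values. □

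We shall specify $p=p_k$ instead of $H$. With $g=\nabla q(x_k)\ne0$, a suitable $H$ exists whenever

$$\|g\|^2+K\|p\|^2\le-(K+1)\,g^Tp. \tag{3.1}$$

Indeed, (3.1) says that $w=-g-\frac{K+1}2p$ has $\|w\|\le\frac{K-1}2\|p\|$. A multiple $S$ of a reflection then satisfies $Sp=w$ and $\|S\|\le\frac{K-1}2$. Take $H=\frac{K+1}2I+S$.

Write $z_k=Q^{1/2}x_k$, so that $\Delta_k=\frac12\|z_k\|^2$, and let $\beta_k$ be the polar angle of $z_k$. The *slack* of a run is

$$\sigma_k=(R_k-f_k)/\Delta_k .$$

Put $\gamma_0=2.2/\kappa$, and fix a number $s$ with

$$\gamma_0\le s\le\frac1{90\sqrt\kappa}. \tag{3.2}$$

In particular $s^2<10^{-8}$. A node is *regular* if $|\beta_k|\le14s$ and every run at it has $0\le\sigma_k\le25s^2$.

**Lemma 3.2.** *At a regular node, let $\gamma\in[\gamma_0,s]$ and $\tau>0$, and put*

$$t_*(\sigma)=(1-\delta)\gamma+\sqrt{(1-\delta)^2\gamma^2+\sigma}.$$

*There is a choice of $H$, called the move $(\gamma,\tau)$, with the following properties. For a run at the node, let $t$ be the unique number $2^j\tau$, $j\in\mathbb Z$, in $[\frac12t_*(\sigma_k),t_*(\sigma_k))$.*

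*(a) Two runs go to the same point if and only if they have the same $t$. Moreover, $t\ge(1-\delta)\gamma$ and $t\ge\frac12\sqrt{\sigma_k}$.*

*(b) $\Delta_{k+1}=(1-2\gamma t+t^2)\Delta_k\ge(1-\gamma^2)\Delta_k$.*

*(c) $|\beta_{k+1}|\le14s$. If $R_{k+1}\le R_k$, then also $\sigma_{k+1}\le25s^2$.*

*Proof.* We drop the index $k$. Let

$$u=-\gamma(\cos\beta,\sin\beta)\mp\sqrt{1-\gamma^2}\,(-\sin\beta,\cos\beta),$$

with the upper sign if $\beta\ge0$ and the lower sign otherwise. Let $T$ be the number $2^j\tau$ in $[2^{-1/2},2^{1/2})$, and put $p=T\|z\|Q^{-1/2}u$.

We have $|u_1|\le\gamma+|\beta|\le15s$ and $K(15s)^2\le\frac1{36}$. Since $g=Q^{1/2}z$,

$$\|g\|^2\le\tfrac{37}{36}\|z\|^2,\qquad K\|p\|^2\le\tfrac{37}{36}T^2\|z\|^2,\qquad -g^Tp=\gamma T\|z\|^2 .$$

Condition (3.1) follows, because

$$\tfrac{37}{36}(1+T^2)\le\tfrac{37}{36}\cdot\tfrac3{\sqrt2}\,T<2.2\,T\le(K+1)\gamma T.$$

In the $z$ coordinates the trial points are $z+t\|z\|u$, for $t=T,T/2,\dots$ The error at such a point is $(1-2\gamma t+t^2)\Delta$. Thus (1.3) reads

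$$t^2-2(1-\delta)\gamma t<\sigma,\qquad\text{that is,}\qquad t<t_*(\sigma). \tag{3.3}$$

Now $t_*(\sigma)\le2\gamma+\sqrt\sigma\le7s<T$, so halving stops at the stated $t$. This proves (a) and (b).

The step turns $z$ towards the first axis, and possibly across it, through an angle at most $t/(1-\gamma t)\le14s$. Hence $|\beta_{k+1}|\le14s$.

Finally, $2\gamma t\le2\gamma^2+t^2/2$ and $t^2\ge\sigma/4$. If $R_{k+1}\le R_k$, then

$$\sigma_{k+1}\le\frac{\sigma+2\gamma t-t^2}{1-\gamma^2}\le\frac{\frac78\sigma+2\gamma^2}{1-\gamma^2}\le\frac{24s^2}{1-s^2}\le25s^2 .\qquad\square$$

The last estimate is the reason no relaxing function can escape. Backtracking takes at least half of the longest acceptable step, so it spends a fixed share of any large slack.

**Convention.** We treat the nodes one at a time and always choose $\tau$ from a nonempty open interval. We discard the countably many $\tau$ for which a trial value equals the value at a node already created. Then different nodes are different points, and the values along each run are distinct. When only finitely many runs are followed, we also discard those $\tau$ for which some $2^j\tau$ equals some $t_*(\sigma_k)$. Then no test (1.3) results in equality.

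A run can be ended at any node by the *final move* $H=Q$. The unit step leads to the origin, and it is accepted because $0<(1-2\delta)\Delta_k\le R_k-f_*-2\delta\Delta_k$.

**Theorem 3.1.** *Let $\kappa\ge4\cdot10^4$. There is a $C^\infty$ function $f\in\mathcal S_\kappa$ on $\mathbb R^2$ such that every run of Algorithm 2.1 from $x_0$, with $R_0=f_0$ and* (1.4) *for all $k$, has*

$$N>\tfrac15\kappa^2\ln(1/\varepsilon).$$

*The numbers $R_k$ may be chosen with full knowledge of $f$.*

*Proof.* Take $s=\gamma_0$, which satisfies (3.2). Follow all such runs together, making moves with $\gamma=\gamma_0$ up to depth $\lfloor\frac15\kappa^2\ln(1/\varepsilon)\rfloor$.

The root is regular, so by Lemma 3.2(c) every node is regular. Each node has finitely many children, because $(1-\delta)\gamma_0\le t\le7s$. We thus have a plan. At each of its nodes,

$$\Delta_k\ge(1-4.84/\kappa^2)^k\Delta_0\ge e^{-4.9k/\kappa^2}\Delta_0>\varepsilon\Delta_0 .$$

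Apply Lemma 3.1. □

### 3.2. Separating the Rules

From now on all runs use the rules (2.1)–(2.3). Given positive integers $m$ and $\ell$, put

$$k_0=2m\ell,\qquad s_k=(10m)^{k+1}\gamma_0,\qquad s=s_{k_0},\qquad \kappa_0(m,\ell)=4\cdot10^4\,(10m)^{4m\ell+2}.$$

Assume $\kappa\ge\kappa_0(m,\ell)$, so that (3.2) holds.

At a depth $k<k_0$, our moves $(\gamma,\tau)$ will have $\gamma\le s_k$. Since $\sum_{j<k}s_j^2\le s_k^2/99$, Lemma 3.2(b) and (2.4) give, by induction,

$$\Delta_k\ge(1-s_k^2/99)\Delta_0,\qquad 0\le\sigma_k\le\frac{\Delta_0}{\Delta_k}-1\le\frac{s_k^2}4\qquad(k\le k_0). \tag{3.4}$$

With the angle bound in Lemma 3.2(c), this shows that these nodes are regular. We use two special moves.

A *drop* has $\gamma=s_k$ and $\tau\in(\frac54b,\frac32b)$, where $b=(1-\delta)\gamma\ge\frac23\gamma$. By (3.4), $\sigma_k\le\frac9{16}b^2$, so $2b\le t_*(\sigma_k)\le\frac94b$. Hence every run at the node takes $t=\tau$. As $|\tau-\gamma|<\gamma/2$,

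$$\Delta_{k+1}\le(1-\tfrac34s_k^2)\Delta_k. \tag{3.5}$$

A *test* applies to two runs at one node whose slacks satisfy $\sigma<\sigma'$. It has $\gamma=\gamma_0$ and $\tau\in(t_*(\sigma),t_*(\sigma'))$. The first run takes $t<\tau$ and the second takes $t\ge\tau$, so they separate.

**Lemma 3.3.** *Let $A\ne B$ be rules, each a mean or an order statistic with window at most $m$. Suppose they share a node of depth between $m-1$ and $k_0-2m$. Then they can be sent to different nodes in at most $2m$ moves.*

*Proof.* While their reference values agree, the two runs take the same steps. As soon as these values differ we apply a test. It therefore suffices to make them differ within $2m-1$ moves.

*Case 1. $A$ is a mean.* Let the common reference value be $R$. Make a drop, and regard the two new reference values as functions of $y=f_{k+1}<R$.

If $B$ is an order statistic, its new value is $y$ or one of finitely many earlier values. The new value of $A$ exceeds $y$ and is strictly increasing in $y$. So the two agree for only finitely many $y$.

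If $B$ is a mean, each of the two functions has the form $\eta R+(1-\eta)y$ or $R^\eta y^{1-\eta}$, with $0<\eta<1$. They are different analytic functions on $(0,\infty)$, so they agree for at most countably many $y$.

Each $y$ comes from at most two values of $\tau$. We choose $\tau$ outside the exceptional set.

*Case 2. $A=O(M,r)$ and $B=O(M',r')$ with $r\ne r'$.* Make $m$ drops, arriving at a depth $k$ with $f_{k-m}>\dots>f_k$. The reference values are $f_{k-r+1}$ and $f_{k-r'+1}$, which differ.

*Case 3. $A=O(M,r)$ and $B=O(M',r)$ with $2\le r\le M<M'\le m$.* We create a low value that one rule forgets before the other.

Make $m$ drops, arriving at depth $k$. Then $R_k\ge f_{k-1}$, so (3.5) gives

$$\sigma_k\ge\tfrac34s_{k-1}^2\ge75m^2\gamma_0^2.$$

Now make $M$ moves with $\gamma=\gamma_0$. The first has $t\ge\frac12\sqrt{\sigma_k}\ge4m\gamma_0$, and hence $\Delta_{k+1}\ge(1+8m\gamma_0^2)\Delta_k$. For $1\le j\le M$ it follows that

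$$\Delta_{k+j}\ge(1+8m\gamma_0^2)(1-m\gamma_0^2)\Delta_k>\Delta_k .$$

At depth $k+M$ the window of $A$ consists of the distinct values $f_{k+1},\dots,f_{k+M}$. Exactly $r-1$ of them lie below its reference value $R$. The window of $B$ contains these $r-1$ values and also $f_k<R$. So the reference value of $B$ is less than $R$. We have used $m+M\le2m-1$ moves. □

### 3.3. Prescribing the Counts

**Theorem 3.2.** (Prescribed Iteration Counts) *Let $A_1,\dots,A_\ell$ be distinct rules from* (2.1)–(2.3)*, with delays $d_1,\dots,d_\ell$ and all windows at most $m$. Let $\kappa\ge\kappa_0(m,\ell)$, and let $N_1,\dots,N_\ell$ be any integers with*

$$2m\ell<N_i\le\frac{d_i\,\kappa^2}{20\,\delta}\ln\frac1\varepsilon . \tag{3.6}$$

*Then there is a $C^\infty$ function $f\in\mathcal S_\kappa$ on $\mathbb R^2$ such that*

$$N(A_i)=N_i,\qquad i=1,\dots,\ell,$$

*for every starting point in a neighborhood of $x_0$.*

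*Proof.* We first isolate the runs. Begin with $m-1$ drops. All runs stay together, and all starting phases are then over.

At a node shared by several rules, pick two of them and follow Lemma 3.3. As soon as the group splits in any way, begin again in each subgroup. Along any branch there are at most $\ell-1$ splits, and each takes at most $2m$ moves. Every run is therefore alone before depth $k_0$. Continue it to depth $k_0$ by moves with $\gamma=\gamma_0$.

Next we slow down each isolated run. Fix one, with delay $d$. For $k\ge k_0$ it satisfies (1.4), so its nodes remain regular under moves with $\gamma=\gamma_0$. Put $\theta_1=19.5\,\delta/\kappa^2$, and note that $\theta_1>4\delta\gamma_0^2$. We claim that an open interval of $\tau$ gives

$$\Delta_{k+1}\ge\min\{\Delta_k,\ (1-\theta_1)(R_k-f_*)\}. \tag{3.7}$$

Write $t_*=t_*(\sigma_k)$. If $t_*>2\gamma_0$, take $\tau\in(2\gamma_0,t_*)$. Then $t\ge\tau$, and so $\Delta_{k+1}>\Delta_k$.

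If $t_*\le2\gamma_0$, take $\tau$ slightly below $t_*$, so that $t=\tau$. By (3.3), as $\tau\uparrow t_*$,

$$\Delta_{k+1}\to(1+\sigma_k-2\delta\gamma_0t_*)\Delta_k\ge(1-4\delta\gamma_0^2)(R_k-f_*).$$

This proves the claim. We use these moves from depth $k_0$ on.

Put $b_k=(1-s^2)(1-\theta_1)^{k/d}\Delta_0$. By (3.4), $\Delta_k\ge b_k$ for $k\le k_0$. We show that

$$\Delta_k\ge(1-\theta_1)b_k \tag{3.8}$$

as long as these moves continue.

*Case 1. The rule is $C(\alpha)$ or $G(\alpha)$.* The arithmetic–geometric mean inequality and Hölder's inequality give

$$R_{k+1}\ge R_k^{1-1/d}f_{k+1}^{1/d}\ge f_*+(R_k-f_*)^{1-1/d}\Delta_{k+1}^{1/d}.$$

Suppose (3.8) holds and $R_k-f_*\ge b_k$, as is true at $k=k_0$. Then (3.7) gives $\Delta_{k+1}\ge(1-\theta_1)b_k$. The last display then gives $R_{k+1}-f_*\ge b_{k+1}$. Both inequalities therefore persist.

*Case 2. The rule is $O(M,r)$.* Suppose $k\ge k_0$ and $\Delta_j\ge b_j$ for all $j\le k$. One of the $r$ smallest entries of the window has index at most $k-r+1$. Hence $R_k-f_*\ge b_{k-r+1}$. Since $(1-\theta_1)b_{k-r+1}=b_{k+1}$, (3.7) gives $\Delta_{k+1}\ge b_{k+1}$.

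This proves (3.8). Both $s^2$ and $\theta_1$ are below $10^{-8}$. So for $k\le d\kappa^2\ln(1/\varepsilon)/(20\delta)$,

$$\ln\frac{\Delta_0}{\Delta_k}\le1.001\Big(s^2+\theta_1+0.975\ln\frac1\varepsilon\Big)<\ln\frac1\varepsilon ,$$

where the last step uses $\varepsilon\le\frac12$.

Continue the run of $A_i$ in this way to depth $N_i-1\ge k_0$, and then make the final move. We obtain $\Delta_k>\varepsilon\Delta_0$ for $k<N_i$, and $\Delta_{N_i}=0$. Lemma 3.1 provides $f$.

Only finitely many tests (1.3) occur, and none results in equality. The Newton directions and the reference values depend continuously on the preceding iterates. Nearby starting points therefore give the same stepsizes and the same counts. □

Theorem 3.2 concerns finite families. The surmise of [1] requires a comparison with all windows at once, which the next theorem supplies.

**Theorem 3.3.** *Let $2\le r\le M$, $\ell=1+M(M-1)/2$ and $\kappa\ge\kappa_0(M,\ell)$. Use the monotone start in* (2.3)*. There is a $C^\infty$ function $f\in\mathcal S_\kappa$ on $\mathbb R^2$ on which, starting from $x_0$,*

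$$N(O(M,r))\le M^3,\qquad N(B)>\tfrac15\kappa\ln(1/\varepsilon)$$

*for every other order statistic rule $B$, of any window and rank.*

*Proof.* We need one more move. At a node with $|\beta_k|\le14s$, take $p_k=-tx_k$ with $t\in(2/\kappa,2.2/\kappa)$. Then

$$\|g_k\|^2+K\|p_k\|^2\le\Big(\frac{37}{36}+\frac5\kappa\Big)\|z_k\|^2<\kappa t\|z_k\|^2=-(K+1)g_k^Tp_k ,$$

so (3.1) holds. Since $(1-t)^2<1-2\delta t$, every rule accepts the unit step, whatever its slack. This *radial move* preserves $\beta_k$ and gives $\Delta_{k+1}\ge(1-4.4/\kappa)\Delta_k$. We choose $t$ so as to avoid the nodes already created.

Put $A=O(M,r)$ and $m=M$, and follow all order statistic rules together. There are exactly $\ell$ of them with window at most $M$.

Make $M-1$ drops. At depth $M-1$ the rule $A$ has positive slack, because $r\ge2$. Armijo's rule and all rules with window greater than $M$ have slack zero. A single test separates $A$ from all of these.

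Now use Lemma 3.3 to separate $A$ from its remaining companions, of which there are at most $\ell-2$. Then make the final move. This ends the run of $A$ by depth $2M\ell\le M^3$.

At every node not on the run of $A$, make radial moves until the depth is at least $\frac15\kappa\ln(1/\varepsilon)$. The resulting tree is finite. By (3.4), every rule $B\ne A$ has

$$\Delta_k\ge(1-s^2)(1-4.4/\kappa)^k\Delta_0>\varepsilon\Delta_0\qquad\text{for }k\le\tfrac15\kappa\ln(1/\varepsilon).$$

Apply Lemma 3.1. □

## 4. Concluding Remarks

For each fixed rule, Theorems 2.2 and 3.2 determine the worst case count on $\mathcal S_\kappa$ within a factor that tends to $5/(4(1-\delta))$ as $\kappa\to\infty$. For the customary small values of $\delta$ this factor is about $1.25$. To that accuracy, the cost of an order statistic depends on its rank from below and not on its window. The median of $2r-1$ values, the maximum of $r$ values and the two means with $\alpha=r-1$ each cost $r$ times as much as Armijo's rule. By Theorem 3.1, a search for further relaxing functions cannot improve the order $\kappa^2\ln(1/\varepsilon)$.

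On individual problems the situation is different. Within the ranges (3.6), the counts of all the other rules in a finite family say nothing about the count of the remaining one. This independence is not caused by the starting procedure, since in Theorem 3.2 all rules take the same steps until their windows are full. Nor is it caused by convergence to different minimizers, since the functions are strongly convex.

The examples depend on $\delta$ and $\varepsilon$, and their Hessians vary rapidly relative to the distance from the solution. Replacing $f(x)$ by $c^2f(x/c)$ and $x_0$ by $cx_0$ preserves the counts and makes the third derivatives as small as desired. Our lower bounds do not apply when both the third derivatives and the initial distance are bounded in advance.

The threshold $\kappa_0(m,\ell)$ given by the proof is very large. We do not know whether it can be replaced by a polynomial in $m$ and $\ell$, and we have not determined the exact constant between (2.6) and (3.6).
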